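\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newcommand{\pa}{\mathrm{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{\bfseries How Far Can Covering Interventions Be Improved?\\ A $d^{3/4}2^d$ Law for Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner performs $T$ arbitrary interventions on a binary causal network whose graph is known and has $N$ vertices and in-degree $d$. It must then select a good intervention from a target set $\cA$. Using covering interventions, Sawarni, Madhavan, Sinha and Barman obtained simple regret $\widetilde O(\sqrt{N d2^d\log|\cA|/T})$, and they left lower bounds open. We show that, for large instances and horizons, the minimax regret is
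\[
\sqrt{d^{3/4}\,2^d\log|\cA|/T}
\]
up to a power of $\log d$. Non-adaptive algorithms have minimax regret $\Theta(\sqrt{d2^d\log|\cA|/T})$. Hence covering is an optimal non-adaptive design, one round of adaptivity beats it, and further rounds give essentially nothing more. The main step is the construction of a network that detects when more than about a $d^{-3/4}$ fraction of its variables are left free.
\end{abstract}

\section{Introduction}

A causal Bayesian network assigns a conditional probability table to each vertex of a directed acyclic graph. An intervention fixes some variables and leaves the others free to follow their tables. In the causal bandit problem \cite{LLR}, the graph is known and the tables are not. After $T$ experiments, the learner chooses an intervention from a set $\cA$, aiming to maximize the mean of a reward variable.

Yabe et al.~\cite{Yabe} treated arbitrary target sets, with experiments drawn from $\cA$. Sawarni et al.~\cite{SMSB} allowed experiments outside $\cA$ and used the \emph{covering interventions} of Acharya et al.~\cite{ABDK}. To sample a row of a table, a covering intervention fixes all parents of the vertex and leaves the vertex itself free. This gives regret $O(\sqrt{Nd2^d\log|\cA|/T}\,\log T)$. The question of lower bounds is raised at the end of \cite{SMSB}.

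The two factors in $d2^d$ have different origins. A vertex has $2^d$ rows, and an experiment samples at most one of them. The factor $d$ arises because a fixed variable reveals nothing about its own table. To fix all $d$ parents of a free vertex with constant probability, the covering design frees only about a $1/d$ fraction of the vertices.

However, a row is also sampled when a free parent happens to take the required value. Whether this can be exploited in every network is unclear, since the tables may steer the free variables away from the rows that matter. We determine how much can be gained. The right factor is neither $d$ nor $1$, but $d^{3/4}$.

\subsection{Our Contributions}

Write the worst-case regret as $\sqrt{\kappa\log|\cA|/T}$. The bound of \cite{SMSB} is $\kappa=O(Nd2^d\log^2T)$. We prove the following in the same model.
\begin{itemize}
\item A two-phase algorithm achieves $\kappa=O(d^{3/4}2^d\sqrt{\log d})$ on every graph (Theorem~\ref{thm:upper}). It rests on a reflection inequality: any row that the free variables strongly avoid is favoured when the signs of their biases are reversed.
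\item Every algorithm, however adaptive, has $\kappa=\Omega(d^{3/4}2^d/\log d)$ (Theorem~\ref{thm:lower}). This is our main result.
\item For non-adaptive algorithms, $\kappa=\Theta(d2^d)$ (Theorem~\ref{thm:na}).
\end{itemize}
The factor $N$ disappears by a standard simulation argument; the substance of the paper is the dependence on $d$. The adaptive regret bounds differ by a factor $O(\log^{3/4}d)$, with no slack in $N$, $|\cA|$ or $T$. The adaptive lower bound needs $N$ and $|\cA|$ to be at least $d^{\Theta(d)}$. We have not optimized constants, and the separation from covering is asymptotic in $d$.

\subsection{Additional Related Work}

Acharya et al.~\cite{ABDK} show that learning a binary network can require $\Omega(2^d\log N)$ distinct interventions, even adaptively. This is a factor $d$ below the size of their covers, and it does not count samples. The proof of Theorem~\ref{thm:na} follows their idea of hiding a difference behind a neglected local intervention. Lower bounds involving the degree are also known for learning from observations \cite{BGKMV} and for linear causal bandits \cite{VSST}.

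Samples with free parents are used for instance-dependent guarantees in \cite{LLR,Yabe,XC}. In particular, Yabe et al.\ also estimate the tables in a first phase in order to design a second. Chen, He and Zhang \cite{CHZ} prove a lower bound of product form for bandits with grouped arms. Their learner chooses one group per round, whereas ours can probe different groups in different parts of the graph, so we need another argument.

We borrow several tools. Evaluating many policies on one pool of stored transitions is an idea from reinforcement learning \cite{KMN,FMWE}. The distributions $P_q$ of Section~\ref{sec:upper} are Santha--Vazirani sources \cite{SV}, and stopped random walks have been used to analyse such sources \cite{BBEG}. Our blocks are Wright--Fisher populations with selection, in which each individual has two potential ancestors, as in \cite{KN}.

\section{Notation and Preliminaries}

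Variables take values in $\{\pm1\}$, and logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. We assume $d\ge1$ and $T,|\cA|\ge2$.

The graph $\cG$ has vertices $1,\dots,N$ in topological order, and $|\pa(i)|\le d$ for all $i$. A \emph{row} is a pair $r=(i,z)$ with $z\in\{\pm1\}^{\pa(i)}$. A \emph{model} specifies, for each row, the conditional mean $b_r=b_i(z)\in[-1,1]$ of $X_i$. An intervention is a vector $I\in\{\pm1,*\}^N$, and vertex $i$ is \emph{free} if $I_i=*$. In each round the learner chooses any intervention and observes all variables.

Let $\mu(A)$ be the probability that $X_N=1$ under $A$. An algorithm that returns $A_T\in\cA$ has simple regret
\[
R_T=\max_{A\in\cA}\mu(A)-\E\,\mu(A_T).
\]
Algorithms know $\cG$, $\cA$ and $T$, and may randomize. A \emph{non-adaptive} algorithm chooses all its experiments before seeing any outcome. A \emph{design} is a distribution over interventions.

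A round \emph{visits} $(i,z)$ if $i$ is free and $X_{\pa(i)}=z$. We write $p_I(r)$ for the probability of visiting $r$ under $I$. The intervention \emph{covers} $(i,z)$ if it leaves $i$ free and fixes $\pa(i)$ to $z$. The \emph{covering design} \cite{ABDK,SMSB} frees each vertex independently with probability $1/(d+1)$ and fixes the others to fair signs. It covers each row with probability at least $1/(e(d+1)2^d)$.

It is convenient to give each row $r$ an independent infinite \emph{stack} of i.i.d.\ signs with mean $b_r$. The $k$th visit to $r$ reads the $k$th item. This does not change the law of the interaction.

Finally, the bound $\mathrm{KL}\le\chi^2$ shows that two signs whose means lie in $[-7/8,7/8]$ and differ by $2\delta$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}\le18\delta^2 .
\end{equation}

\section{Beating Covering via Reflection}\label{sec:upper}

For $q\in[-1,1]$, let $P_q$ be the joint law of the model with conditional means $qb_r$. Given estimates $\widehat b_r\in[-1,1]$, define $\widehat P_q$ in the same way. Put
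\[
\lambda=\sqrt{1+\log d},\qquad q_0=\frac1{3\lambda d^{3/4}},\qquad s=\frac{\lambda}{2d^{3/4}},\qquad \kappa_d=24\lambda d^{3/4}2^d .
\]
Both $q_0$ and $s$ are at most $1/2$. We use two designs.
\begin{itemize}
\item The \emph{loose design} frees each vertex independently with probability $q_0$ and fixes the others to fair signs.
\item The \emph{mirror design} draws $Y\sim\widehat P_{-s}$ offline. It frees each vertex independently with probability $1/(d+1)$ and fixes every other vertex $i$ to $Y_i$.
\end{itemize}

Targets are evaluated by \emph{replay}. The $k$th replay of $A$ goes through the vertices in order. A fixed vertex takes its prescribed value. A free vertex $i$ whose parents received the values $z$ takes the value observed on the $k$th visit to $(i,z)$.

\begin{algorithm}[ht]
\caption{Reflected Interventions}\label{alg}
\begin{algorithmic}[1]
\STATE Run the covering design for $T'=\lfloor T/2\rfloor$ rounds.
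\STATE Let $\widehat b_r$ be the average of the first $\lceil T'/(2e(d+1)2^d)\rceil$ observations of row $r$, or $0$ if there are fewer.
\STATE Run the equal mixture of the loose and mirror designs for $T'$ rounds.
\STATE Using only these last rounds, replay each $A\in\cA$ a total of $\lceil T'/(2\kappa_d)\rceil$ times.
\RETURN the target with the most rewarded replays, or any target if some row has too few visits.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\cG$ have $N$ vertices and in-degree at most $d$. If $T\ge Cd^{3/2}2^d\log(NT)$, then for every model and every target set, Algorithm~\ref{alg} satisfies
\[
R_T=O\left(\sqrt{\frac{d^{3/4}2^d\sqrt{1+\log d}\,\log|\cA|}{T}}\right).
\]
\end{theorem}

\subsection{Regret Analysis}

We first reduce regret to visit probabilities.

\begin{lemma}\label{lem:replay}
Suppose that a design visits every row with probability at least $1/\kappa$, and that $T\ge16\kappa\log(NT)$. Run it for $T$ rounds and select a target using $n=\lceil T/(2\kappa)\rceil$ replays. Then $R_T\le2\sqrt{\kappa\log(2|\cA|)/T}+1/T$.
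\end{lemma}
\begin{proof}
A round visits at most one row per vertex, so there are at most $N\kappa\le NT$ rows. By Chernoff's bound, a given row has fewer than $n$ visits with probability at most $e^{-T/(8\kappa)}\le(NT)^{-2}$. Hence all rows have $n$ visits except with probability $1/T$.

Define the replays directly from the stacks, whether or not their items were observed. For fixed $A$, the $n$ replays are independent samples from the model under $A$. Let $\widehat\mu(A)$ be the rewarded fraction. The sub-Gaussian maximal inequality gives $\E\max_A|\widehat\mu(A)-\mu(A)|\le\sqrt{\log(2|\cA|)/(2n)}$. When all rows have $n$ visits, the algorithm maximizes $\widehat\mu$ and loses at most twice this maximum.
\end{proof}

The next lemma is the source of the exponent $3/4$. For a set $S$ of at most $d$ vertices and $z\in\{\pm1\}^S$, define
\[
\Lambda(S,z)=\sum_{i\in S}z_i\,\E_{\mathrm{unif}}\big[b_i(X_{\pa(i)})\mid X_S=z\big].
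\]

\begin{lemma}[Reflection inequality]\label{lem:reflect}
For every $q\in[-1/2,1/2]$,
\[
P_q(X_S=z)\ge2^{-d}\exp\big(q\Lambda(S,z)-3q^2d^{3/2}\big).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the law of the model with means $qb_r$ under $\mathrm{do}(X_S=z)$. Separating the factors that belong to $S$ gives
\[
P_q(X_S=z)=2^{-|S|}\,\E_Q\prod_{i\in S}\big(1+qz_ib_i(X_{\pa(i)})\big).
\]
Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ show that the logarithm of this expectation is at least
$q\sum_{i\in S}z_i\E_Qb_i-q^2d$.

Fix $i\in S$. Under $Q$, each variable of $\pa(i)\setminus S$ has conditional mean at most $|q|$ in absolute value, given the earlier variables of that set. By the chain rule, their joint law has divergence at most $dq^2$ from the uniform law. Pinsker's inequality gives
\[
\big|\E_Qb_i-\E_{\mathrm{unif}}[b_i\mid X_S=z]\big|\le|q|\sqrt{2d}.
\]
The total error in the exponent is at most $q^2d(1+\sqrt{2d})\le3q^2d^{3/2}$.
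\end{proof}

\begin{lemma}\label{lem:mix}
If $|\widehat b_r-b_r|\le d^{-1/4}$ for all $r$, then the equal mixture of the loose and mirror designs visits each row with probability at least $1/\kappa_d$.
\end{lemma}
\begin{proof}
Fix a row $(i,z)$. Let $\Lambda=\Lambda(\pa(i),z)$, and let $\widehat\Lambda$ be the same quantity for $\widehat b$. Then $|\widehat\Lambda-\Lambda|\le d^{3/4}$.

Suppose that $\Lambda\ge-3\lambda d^{3/4}$. Under the loose design, $X$ has law $P_{q_0}$, and the decision to free $i$ is independent of $X_{\pa(i)}$. By Lemma~\ref{lem:reflect}, the visit probability is at least $q_02^{-d}e^{-4/3}\ge2/\kappa_d$.

Otherwise $\widehat\Lambda\le-2\lambda d^{3/4}$. Applying Lemma~\ref{lem:reflect} to $\widehat b$ gives
\[
\widehat P_{-s}(X_{\pa(i)}=z)\ge2^{-d}e^{\lambda^2-3\lambda^2/4}\ge2^{-d}d^{1/4}.
\]
So the mirror design covers the row with probability at least $2^{-d}d^{1/4}/(e(d+1))\ge2/\kappa_d$.
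\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $C$ is large enough, each average in Step~2 uses at least $10\sqrt d\log(NT)$ observations. As in Lemma~\ref{lem:replay}, all rows receive enough visits except with probability $1/T$. Hoeffding's inequality, applied to the stacks, and a union bound then give the hypothesis of Lemma~\ref{lem:mix} with probability at least $1-2/T$. Condition on such a first phase, and apply Lemma~\ref{lem:replay} to the second with $\kappa=\kappa_d$. \qed

\section{Lower Bound for Adaptive Algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large and let $M\ge d^{Cd}$. There are a graph with in-degree $d$ and at most $d^{Cd}\log M$ vertices, and a target set with $|\cA|\le M$, such that the following holds. For every $T\ge d^52^d\log M$ and every algorithm, some model has
\[
R_T\ge c\sqrt{\frac{d^{3/4}2^d\log M}{T\log d}} .
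\]
\end{theorem}

The core of the proof is a converse to Lemma~\ref{lem:mix}. It applies even to a learner who knows the model.

\begin{lemma}[Hard model]\label{lem:hard}
For all sufficiently large $d$, there is a model on a graph with in-degree $d$ and $d^{O(d)}$ vertices, each having at most $d^2$ ancestors, with the following property. There is a probability distribution $\nu$ on a set $\cR$ of rows, all satisfying $|b_r|\le3/4$, such that
\[
\sum_{r\in\cR}\nu(r)p_I(r)\le\frac1\Gamma\quad\text{for every intervention }I,\qquad\text{where }\Gamma=\frac{c\,d^{3/4}2^d}{\log d}.
\]
\end{lemma}

Here is the idea, ignoring logarithms. We build a block of about $d$ vertices with an output sign that can be read from only $\sqrt d$ of them. Freeing a small fraction $q$ of the block shifts the mean of this sign by about $q\sqrt d$. A later vertex has enough parents to read $\sqrt d$ blocks. It sees a total shift of $qd$ against fluctuations of order $d^{1/4}$, so it detects any $q\gg d^{-3/4}$. We put $\nu$ on the rows in which nothing has been detected.

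The learner might use its fixed variables to cancel the shift, or free only vertices that are never read. To prevent both, the wiring of a block depends on a \emph{key} made of parities of earlier vertices. Freeing those vertices makes the key unpredictable.

Throughout this section, $d$ is sufficiently large and
\[
w=\lfloor\sqrt d/5\rfloor,\quad L=\lceil4\log_2d\rceil,\quad m=\lceil32w\log d\rceil,\quad H=\big\lfloor\sqrt{d/(4Lm)}\big\rfloor,\quad J=H+HLm .
\]
Thus $H=\Theta(d^{1/4}/\log d)$ and $HJ\le d$. Each of $4w(w+1)$, $H^2Lm$ and $H^2(w+1)$ is at most $d/4$.

\subsection{Blocks}

A \emph{block} has layers $0,\dots,w$, each with $4w$ vertices, and is ordered layer by layer. Layer $0$ consists of fair coins without parents. The other $4w^2$ vertices are \emph{working} vertices, and may depend on all earlier vertices of the block. If an intervention $I$ on the block frees $f$ working vertices, its \emph{load} is
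\[
u(I)=\min\{1,f/w\}.
\]

\begin{lemma}\label{lem:block}
For each key $k\in\{\pm1\}^L$ there are a block model $B_k$ and a decision tree $D_k$ that reads $w+1$ vertices and outputs a sign. For each working vertex there is also an event, called being \emph{open}, that depends only on the values of the earlier vertices of the block. They have the following properties.
\begin{enumerate}
\item[(a)] All conditional means in $B_k$ lie in $[-3/4,3/4]$.
\item[(b)] On a uniform assignment, $D_k$ outputs a fair sign, and each working vertex is open with probability at least $3/4$.
\item[(c)] For all $k$ and $I$, in $B_k$ under $I$, the expected fraction of working vertices that are both free and open is at most $9u(I)/w$.
\item[(d)] For all $I$, if $k$ is uniform and $X$ is drawn from $B_k$ under $I$, then $\E D_k(X)\ge u(I)/64-1/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{wiring} $\rho$ specifies a sign $\xi_v$ for each vertex of layer $0$, two vertices $\rho_+(v),\rho_-(v)$ of the preceding layer for each working vertex $v$, and a vertex $v^*$ of layer $w$. Define the \emph{type} of a vertex by
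\[
\tau_v=\xi_vX_v\quad\text{in layer }0,\qquad\tau_v=\tau_{\rho_{X_v}(v)}\quad\text{in the other layers.}
\]
The tree of the wiring computes $\tau_{v^*}$ by following these pointers, reading one vertex per layer. On a uniform assignment, the last vertex read makes the output fair.

For each working $v$, we will choose a $\pm1$-valued function $\phi_v$ of the earlier values in the block. It will be the same for all wirings. The conditional mean of $v$ is
\begin{equation}\label{eq:mean}
b_v=\tfrac12\phi_v+\tfrac18\big(\tau_{\rho_+(v)}-\tau_{\rho_-(v)}\big).
\end{equation}
Then $|b_v|\le3/4$ and $\phi_vb_v\ge1/4$. Let $Q_v$ be the sum of $X_{v'}\phi_{v'}$ over working $v'<v$. Call $v$ open if $|Q_{v'}|\le4w$ for all working $v'\le v$. On a uniform assignment, $Q$ is a simple random walk with at most $4w^2$ steps. By Kolmogorov's inequality, $v$ is open with probability at least $3/4$. So (a) and (b) hold for every wiring.

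\smallskip\noindent\emph{Choice of $\phi$ and proof of (c).}
We choose the functions in order so that
\begin{equation}\label{eq:fool}
\big|\E[\ind\{v\text{ open}\}\phi_v]\big|\le1/d
\end{equation}
for every wiring and every intervention that frees at least $w$ working vertices before $v$. For such a pair, the earlier functions already determine the law of the values before $v$ and the event that $v$ is open. Each string of values has probability at most $(7/8)^w$. By Hoeffding's inequality, a uniformly random function $\phi_v$ violates \eqref{eq:fool} with probability at most $2\exp(-(8/7)^w/(2d^2))$. There are only $d^{O(d)}$ pairs, so a suitable $\phi_v$ exists.

Now fix a wiring and an intervention. If $f\le w$, then (c) is immediate. Otherwise let $v_0$ be the $w$th free working vertex. The open vertices form an initial segment, so
\[
\sum_{v>v_0}\ind\{v\text{ open}\}X_v\phi_v\le8w+1 .
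\]
In expectation, a free $v$ contributes at least $\frac14\Pr(v\text{ open})$. A fixed $v$ contributes at least $-1/d$, by \eqref{eq:fool}. Hence the expected number of free open vertices is at most $w+4(8w+2)\le36w$. Dividing by $4w^2$ proves (c) for every wiring.

\smallskip\noindent\emph{Proof of (d).}
Fix $I$, and first let all entries of the wiring be independent and uniform. Let $\bar\tau_i$ be the average type in layer $i$, and let $f_i$ be the number of free vertices there. The types in layer $0$ are independent fair signs.

Take $v$ in layer $i\ge1$, and condition on the wiring entries and values of all earlier vertices. The types $\tau^\pm=\tau_{\rho_\pm(v)}$ are then independent with mean $\bar\tau_{i-1}$, and
\[
\tau_v=\tfrac12(\tau^++\tau^-)+\tfrac12X_v(\tau^+-\tau^-).
\]
If $v$ is fixed, the conditional mean of $\tau_v$ is $\bar\tau_{i-1}$. If $v$ is free, \eqref{eq:mean} shows that it is
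\[
\bar\tau_{i-1}+\tfrac1{16}\E(\tau^+-\tau^-)^2=\bar\tau_{i-1}+\tfrac18(1-\bar\tau_{i-1}^2).
\]
These means depend only on $\bar\tau_{i-1}$. Given the earlier layers, the types in layer $i$ are therefore independent. So $\bar\tau_i$ has conditional variance at most $1/(4w)$ and conditional mean $\bar\tau_{i-1}+\Delta_i$, where
\[
\Delta_i=\frac{f_i}{32w}(1-\bar\tau_{i-1}^2)\in[0,1].
\]
Put $\gamma=\E\tau_{v^*}=\E\bar\tau_w=\sum_i\E\Delta_i$. We have $\E\bar\tau_0^2=1/(4w)$ and
\[
\E\bar\tau_i^2\le\E\bar\tau_{i-1}^2+3\E\Delta_i+1/(4w).
\]
Thus $\E\bar\tau_i^2\le1/4+3\gamma$ for $i<w$. If $\gamma\le1/12$, this gives $\gamma\ge\sum_if_i/(64w)=f/(64w)$. In either case $\gamma\ge u(I)/64$.

Finally, assign an independent random wiring to each of the $2^L\ge d^4$ keys. For fixed $I$, the expected output averaged over keys is below $\gamma-1/d$ with probability at most $e^{-d^2/2}$. There are at most $3^d$ interventions on a block. So some assignment of wirings satisfies (d) for all of them.
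\end{proof}

\subsection{The Hard Model}

The model is a tree of \emph{cells}, each containing $J$ blocks of its own vertices. There are $J$ \emph{roles}: $H$ probe roles, and $m$ roles with label $(h,l)$ for each $(h,l)\in[H]\times[L]$.
\begin{itemize}
\item A \emph{seed} assigns the roles bijectively to the $J$ blocks of a cell. It also selects one working vertex, the \emph{tap}, in every block that is not a probe. A tap carries the label of its block.
\item A \emph{report} consists of a key $k$ and one leaf of $D_k$ for each probe role. Its \emph{score} is the sum of the outputs at these $H$ leaves.
\end{itemize}
For each $h\in[H]$, there is one cell of level $h$ for every sequence
\[
\alpha=(\sigma_1,t_1,\dots,\sigma_{h-1},t_{h-1})
\]
of seeds and reports. Let $\alpha_1,\dots,\alpha_h=\alpha$ be its prefixes, where $\alpha_g$ has level $g$. From the viewpoint of $\alpha$, the seed $\sigma_g$ determines the probes and taps of $\alpha_g$.

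The key $K(\alpha)\in\{\pm1\}^L$ is a function of the variables. Its $l$th coordinate is the product of all taps with label $(h,l)$ in $\alpha_1,\dots,\alpha_{h-1}$, the empty product being $1$. The blocks of $\alpha$ independently follow the model $B_{K(\alpha)}$.

The cell $\alpha$ is \emph{active} if its reports are true. That is, for every $g<h$, the key in $t_g$ equals $K(\alpha_g)$, and the probe blocks of $\alpha_g$ lead to the leaves listed in $t_g$. The cell is \emph{calm} if every partial sum of the scores of $t_1,\dots,t_{h-1}$ lies in $[-2H,2H]$. Activity depends on the values of the variables, whereas calmness depends only on $\alpha$.

A working vertex $v$ of $\alpha$ has three groups of parents:
\begin{enumerate}
\item the earlier vertices of its block;
\item all taps of $\alpha_1,\dots,\alpha_{h-1}$;
\item the vertices on the decision paths to the leaves listed in $t_1,\dots,t_{h-1}$.
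\end{enumerate}
Each group has size at most $d/4$. We add $d$ fair root vertices to the graph and use them to pad the parent set of each working vertex to size exactly $d$. The parents of $v$ determine its conditional mean, whether $v$ is open, and whether $\alpha$ is active.

All ancestors of $v$ are padding roots or lie in $\alpha_1,\dots,\alpha_h$, so there are at most $HJd/4+d\le d^2$ of them. There are at most $d^{2J}$ seeds and $2^{L+H(w+1)}$ reports. Hence the graph has $d^{O(d)}$ vertices.

Let $\cR$ consist of the rows $(v,z)$ such that $v$ is a working vertex of a calm cell $\alpha$, and $z$ makes $v$ open and $\alpha$ active. Let $\pi(\alpha)$ be the probability that independent uniform seeds equal those listed in $\alpha$. Define
\[
\omega_v=\frac{\pi(\alpha)}{4w^2JH},\qquad W=\sum_{(v,z)\in\cR}2^{-d}\omega_v,\qquad\nu(v,z)=\frac{2^{-d}\omega_v}{W}.
\]

\subsection{Proof of Lemma~\ref{lem:hard}}

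Draw uniform seeds $\sigma_1,\dots,\sigma_H$, independently of one another and of the variables $X$. Exactly one cell of each level is active and lists these seeds. From now on $\alpha_h$ denotes this random cell, and $O_h$ is the score of its true report under $\sigma_h$. By the choice of $\omega$, for every assignment $X$ and every set $F$ of vertices,
\begin{equation}\label{eq:chain}
\sum_{v\in F:\,(v,X_{\pa(v)})\in\cR}\omega_v
=\E_\sigma\frac1H\sum_{h=1}^H\ind\{\alpha_h\text{ calm}\}\,\frac{|\{v\in F\cap\alpha_h:v\text{ is working and open}\}|}{4w^2J}.
\end{equation}

First let $X$ be uniform and let $F$ contain all vertices. The left side has mean $W$. Given the seeds and the values at lower levels, the values in $\alpha_h$ are uniform. By Lemma~\ref{lem:block}(b), each working vertex is then open with probability at least $3/4$, and $O_h$ is a sum of $H$ independent fair signs. Kolmogorov's inequality shows that $\alpha_h$ is calm with probability at least $3/4$. Hence $W\ge9/16$.

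Now fix an intervention $I$, draw $X$ from the model under $I$, and let $F$ be the set of free vertices. Let $u_h\in[0,1]$ be the average load of the blocks of $\alpha_h$. Given $\alpha_h$ and its key, these blocks follow the corresponding block model under the restrictions of $I$. So \eqref{eq:chain} and Lemma~\ref{lem:block}(c) give
\begin{equation}\label{eq:payoff}
\sum_r\nu(r)p_I(r)\le\frac{16}{2^dHw}\;\E\sum_{h=1}^H\ind\{\alpha_h\text{ calm}\}\,u_h .
\end{equation}
Since $Hw=\Theta(d^{3/4}/\log d)$, it remains to bound this expectation by a constant.

Put $U_h=\sum_{g<h}u_g$. Let $\varepsilon_h$ be the $\ell_1$ distance between the uniform law and the conditional law of $K(\alpha_h)$ given $\alpha_h$. The quantities $u_h$, $U_h$ and $\varepsilon_h$ are functions of $\alpha_h$. We show that one unit of accumulated load hides all later keys.

\begin{claim}\label{cl:key}
For every $h$, we have $\E[\varepsilon_h\ind\{U_h\ge1\}]\le L/d^2$.
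\end{claim}
\begin{proof}
Let $n_{g,l}$ be the number of free taps with label $(h,l)$ in $\alpha_g$, and put $n_l=\sum_{g<h}n_{g,l}$. We first show that
\begin{equation}\label{eq:eps}
\varepsilon_h\le\sum_{l=1}^L(3/4)^{n_l}.
\end{equation}

Fix a possible value $\alpha$ of $\alpha_h$, and condition on its seeds. The values of each block are a function of its cell's key and the block's own independent noise. For the blocks in the proper prefixes of $\alpha$, define $X'$ from the same noise, but with the keys \emph{listed} in $\alpha$. The blocks of $X'$ are independent. By induction on the level, $X$ makes $\alpha$ active exactly when $X'$ does, and in that case they agree on these blocks.

This event involves only the probe blocks and the blocks with labels $(g,l)$ for $g<h$. It does not involve the blocks with labels $(h,l)$. So the taps of the latter blocks remain independent given $\alpha_h=\alpha$. By Lemma~\ref{lem:block}(a), each free tap has mean at most $3/4$ in absolute value. The key coordinates are thus independent, with means at most $(3/4)^{n_l}$ in absolute value. This proves \eqref{eq:eps}.

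Next, condition on $\alpha_g$, and let $f_B$ count the free working vertices in its block $B$. The average of the $f_B$ is at least $wu_g$. The fresh seed $\sigma_g$ gives label $(h,l)$ to a uniform $m$-subset of the blocks and taps each uniformly. Maclaurin's inequality states that the average product over $m$-subsets of nonnegative numbers is at most the $m$th power of their mean. Applied to the numbers $1-f_B/(16w^2)$, it gives
\[
\E\big[(3/4)^{n_{g,l}}\mid\alpha_g\big]\le\Big(1-\frac{u_g}{16w}\Big)^m\le d^{-2u_g}.
\]
The cell $\alpha_{g+1}$ determines both $\alpha_g$ and $n_{g,l}$. Iterating therefore yields $\E[(3/4)^{n_l}d^{2U_h}]\le1$. Together with \eqref{eq:eps}, this proves the claim.
\end{proof}

The seed $\sigma_h$ is independent of $\alpha_h$ and of $X$, so each probe is a uniform block of $\alpha_h$. By Lemma~\ref{lem:block}(d),
\begin{equation}\label{eq:drift}
\E[O_h\mid\alpha_h]\ge H\big(u_h/64-1/d-\varepsilon_h\big).
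\end{equation}
Let $\chi_h$ indicate that $\alpha_h$ is calm and $U_h\ge1$. It is a function of $\alpha_h$, and the levels with $\chi_h=1$ form an interval. If this interval is nonempty, the cumulative score is at least $-2H$ just before it and at most $3H$ at its end. Hence $\sum_h\chi_hO_h\le5H$. Taking expectations and using \eqref{eq:drift} and Claim~\ref{cl:key}, we obtain
\[
\E\sum_h\chi_hu_h\le64\big(5+H/d+HL/d^2\big)\le384 .
\]
The levels with $U_h<1$ have total load at most $2$. So the expectation in \eqref{eq:payoff} is at most $386$. \qed

\subsection{From Rows to Rewards}\label{sec:amp}

Let $\cG_0$ be a graph with a set $\cR$ of rows and reference means $\beta_r\in[-1,1]$. For odd $n$, the \emph{amplified graph} consists of:
\begin{itemize}
\item $n$ disjoint copies of $\cG_0$, and fair roots $Y_1,\dots,Y_n$;
\item for each $j\in[n]$ and $r\in\cR$, a vertex $Z_{j,r}$ whose only parent is the vertex of row $r$ in copy $j$, with conditional mean $(x-\beta_r)/2$ when that parent equals $x$;
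\item a deterministic circuit of fan-in two and size $O(n|\cR|)$ whose output, the reward, is the majority of the $n$ votes $Y_j\prod_rZ_{j,r}$.
\end{itemize}
For $r=(v,z)\in\cR$ and $y\in\{\pm1\}^n$, the target $A_{r,y}$ fixes $\pa(v)$ to $z$ in every copy. It also fixes $Y=y$, and $Z_{j,r'}=1$ for all $j$ and all $r'\ne r$.

\begin{lemma}\label{lem:amp}
Suppose that row $r$ has mean $\beta_r+\delta\theta_j$ in copy $j$, where $\theta\in\{\pm1\}^n$ and $0<\delta\le1/\sqrt n$. Then $\mu(A_{r,y})=\Phi(a)$, where $a$ counts the agreements between $y$ and $\theta$. The function $\Phi$ depends only on $n$ and $\delta$, and $\Phi(a+1)-\Phi(a)\ge\delta/(4\sqrt n)$.
\end{lemma}
\begin{proof}
The votes are independent with means $\delta y_j\theta_j/2$. Turning one disagreement into an agreement raises $\mu$ by $\delta/2$ times the probability that the other votes tie. Pair each tied outcome with its negation and apply the AM--GM inequality. The tie probability is then at least
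\[
\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-\delta^2/4)^{(n-1)/2}\ge\frac1{\sqrt{2n}}\cdot\frac78\ge\frac1{2\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.}
Let $n$ be the largest odd integer not exceeding $\log M$, and put $k=\lfloor n/10\rfloor$. We need a code $\mathcal C\subseteq\{\pm1\}^n$ of size at most $2^{n/2}$ such that any $k$ coordinates of a uniform codeword are independent and fair. The row space of a binary $\lfloor n/2\rfloor\times n$ matrix has this property if any $k$ columns are linearly independent. A random matrix satisfies this with positive probability, since there are at most $2^{0.47n}<2^{\lfloor n/2\rfloor}$ sets of at most $k$ columns. This is the Gilbert--Varshamov argument.

Amplify the model of Lemma~\ref{lem:hard}, with $\beta_r=b_r$, and take $\cA=\{A_{r,y}:r\in\cR,\ y\in\mathcal C\}$. Since $|\cR|=d^{O(d)}$, the size bounds in the theorem hold for large $C$. Put
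\[
t_0=\lceil1000T/\Gamma\rceil,\qquad\delta=10^{-4}/\sqrt{t_0}.
\]
The assumption on $T$ gives $\delta\le\min\{1/(6d^2),1/\sqrt n\}$.

For $\theta\in\{\pm1\}^{[n]\times\cR}$, change the mean of row $r$ in copy $j$ to $b_r+\delta\theta_{j,r}$. Each conditional probability grows by a factor of at most $1+4\delta$. A visit depends on at most $d^2$ ancestors, so its probability grows by a factor of at most $(1+4\delta)^{d^2}\le2$. Therefore, for every $\theta$, every copy $j$ and every algorithm,
\begin{equation}\label{eq:visits}
\sum_r\nu(r)\,\E[\text{number of visits to $r$ in copy $j$}]\le2T/\Gamma .
\end{equation}

Under the prior $\Pi_0$, all signs $\theta_{j,r}$ are independent and fair. Under $\Pi_r$, the column $\theta_{\cdot,r}$ is replaced by an independent uniform codeword. We draw $r^*\sim\nu$ and then $\theta\sim\Pi_{r^*}$.

\paragraph{The learner does not find $r^*$.}
Consider the first $t_0$ items in the stack of a pair $(j,r)$. By \eqref{eq:kl} and Pinsker's inequality, their laws for $\theta_{j,r}=\pm1$ have total variation distance at most $3\delta\sqrt{t_0}\le10^{-3}$. So we may generate them as follows. Flag the pair independently with probability $10^{-3}$. If it is unflagged, draw the items from a law that does not depend on $\theta$. If it is flagged, draw them from a suitable law depending on $\theta_{j,r}$.

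The whole interaction can thus be simulated by a randomized procedure that queries $\theta_{j,r}$ only if the pair is flagged or is visited more than $t_0$ times. Let $N_r$ be the number of queried signs in column $r$. By \eqref{eq:visits} and Markov's inequality,
\[
\sum_r\nu(r)\,\E_{\Pi_0}N_r\le0.003n,\qquad\text{so}\qquad\sum_r\nu(r)\Pr\nolimits_{\Pi_0}(N_r>k)\le0.03 .
\]

Let $\widehat r$ be the row of the returned target. Under $\Pi_r$, the answers to distinct queries are independent fair signs as long as at most $k$ of them lie in column $r$. Hence the event $\{N_r\le k,\ \widehat r\ne r\}$ has the same probability under $\Pi_r$ as under $\Pi_0$. Also $\nu(r)\le1/\Gamma$ for all $r$, because some intervention covers $r$. It follows that
\[
\Pr(\widehat r\ne r^*)\ge1-0.03-1/\Gamma\ge0.9 .
\]

\paragraph{Missing $r^*$ is costly.}
The planted codeword gives a target with reward $\Phi(n)$. By Hoeffding's inequality, the probability that some other column agrees with some codeword in more than $0.95n$ places is at most
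\[
|\cR|\,2^{n/2}e^{-0.405n}\le0.1,
\]
provided that $C$ is large. So with probability at least $0.8$, the returned target has at most $0.95n$ agreements. By Lemma~\ref{lem:amp}, the regret averaged over the prior is at least
\[
0.8\cdot0.05n\cdot\frac{\delta}{4\sqrt n}=\frac{\delta\sqrt n}{100}\ge c\sqrt{\frac{\Gamma\log M}{T}} .
\]
Some model in the support of the prior has at least this regret. \qed

\section{Covering Is Optimal Without Adaptivity}

The first phase of Algorithm~\ref{alg} cannot be dispensed with.

\begin{theorem}\label{thm:na}
If $T\ge Cd2^d\log(NT)$, the covering design with replay has $R_T=O(\sqrt{d2^d\log|\cA|/T})$.

Conversely, let $d\ge2$ and $M\ge(d2^d)^4$. There are a graph with in-degree $d$ and $O(d2^d\log M)$ vertices, and a target set with $|\cA|\le M$, such that the following holds. For every $T\ge d2^d\log M$, each non-adaptive algorithm has $R_T\ge c\sqrt{d2^d\log M/T}$ on some model.
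\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:replay} with $\kappa=e(d+1)2^d$.

For the lower bound, let $\cG_0$ have $d$ roots and further vertices $v_1,\dots,v_d$. The parents of $v_i$ are $v_1,\dots,v_{i-1}$ and $d-i+1$ of the roots. Let $\cR$ be the $d2^d$ rows of $v_1,\dots,v_d$. An intervention covers at most one of them, since the vertex of a covered row must be the first free $v_i$.

Amplify $\cG_0$ with $\beta_r=0$, where $n$ is again the largest odd integer not exceeding $\log M$. Let $\cA$ consist of all $|\cR|2^n\le M$ targets $A_{r,y}$.

Fix a non-adaptive algorithm. Let $t_{j,r}$ be the expected number of its experiments that cover $r$ in copy $j$. These numbers do not depend on the model. Choose $r=(v,z)$ with $\sum_jt_{j,r}\le nT/|\cR|$, and put $\delta=\frac16\sqrt{|\cR|/T}$.

Define the model as follows. In each copy, every parent of $v$ takes the value opposite to $z$ whenever it is free. Row $r$ has mean $\delta\theta_j$ in copy $j$, where $\theta$ is uniform in $\{\pm1\}^n$. All remaining rows of the copies have mean zero. For $r'\ne r$, replace the table of $Z_{j,r'}$ by a fair coin.

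Row $r$ is now visited only when it is covered. A target with $r'\ne r$ has reward $1/2$, which is the average reward of $A_{r,y}$ over uniform $y$. So we may assume that the output is some $A_{r,y}$.

We finish with Assouad's argument. By \eqref{eq:kl}, the chain rule and Pinsker's inequality, flipping $\theta_j$ changes the law of the data by at most $3\delta\sqrt{t_{j,r}}$ in total variation. By Cauchy--Schwarz, the expected number of disagreements between $y$ and $\theta$ is at least
\[
\frac12\sum_j\big(1-3\delta\sqrt{t_{j,r}}\big)\ge\frac n4 .
\]
Lemma~\ref{lem:amp} gives average regret at least $\delta\sqrt n/16$, as required.
\end{proof}

\section{Conclusion and Future Work}

In the worst case, choosing an $\varepsilon$-good intervention in a fully observed binary network takes $d^{3/4}2^d\log|\cA|/\varepsilon^2$ experiments, up to a power of $\log d$, when the instance is large and $\varepsilon$ is small. Without adaptivity, $d^{3/4}$ becomes $d$, and covering attains this rate.

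A factor $\log^{3/2}d$ in the adaptive sample complexity remains undetermined. Our hard model has $d^{O(d)}$ vertices, and we do not know whether the exponent $3/4$ persists on graphs of size polynomial in $d$. We also leave open the corresponding exponent for graphs with unobserved confounders.

\end{document}
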